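# An adiabatic theorem for stable glassy states of the diluted p-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state-following method of Zdeborová and Krzakala predicts how a glassy Gibbs state, taken at equilibrium, responds to a slow change of temperature. We prove that the prediction is exact for the single-spin-flip dynamics of the diluted $p$-spin (XOR-SAT) model on locally tree-like regular factor graphs. The initial state is planted, or is an equilibrium state of the random model above the Kauzmann temperature. The size tends to infinity first, and then the rate of heating or cooling tends to zero. The hypothesis is that, at the temperatures visited, the solution of the state-following equation is continuous and stable in three senses of the cavity method: finite spin-glass susceptibility, no spinodal, and no reconstruction inside the state. We verify it in two cases. For large degree and all but countably many scaled initial temperatures in the glassy phase, it holds on every compact interval where the fully connected solution is stable. For every degree and clause size at least three and every sufficiently low initial temperature, it holds down to arbitrarily low temperature.

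## Introduction

An ordinary phase follows its equation of state when the temperature is changed slowly. A mean-field glass below its dynamical temperature has exponentially many phases, and the one occupied in equilibrium at one temperature is in general not an equilibrium state at another. The Boltzmann measure therefore does not say what slow heating or cooling will produce.

Zdeborová and Krzakala [1,2] proposed an answer for models on sparse graphs. One plants an equilibrium configuration on a tree and iterates belief propagation from it at the new temperature. They conjectured that the resulting solution, while it is stable, describes annealing over times linear in the size of the system, and they confirmed this by simulations of XOR-SAT. Related computations for spherical models appear in [3,4].

To our knowledge this conjecture has remained unproved. Dembo and Subag [5] derived the dynamical equations of spherical models started inside a state, at fixed temperature. On sparse graphs, Montanari and Semerjian [6] related relaxation times to point-to-set correlations. Recent work on sampling and annealing [7,8,9] treats the regime of non-reconstruction, where the target is the Boltzmann measure itself. Inside a glassy state at a new temperature, there is no known formula for the free energy of the state, no monotonicity, and no mixing bound.

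Theorem 1 below proves the conjecture for regular XOR-SAT. Its hypotheses are three conditions on the cavity solution, with no smallness assumption. Two are the local conditions whose failure marks the ends of the curves in [1]. The third, purity, cannot be omitted. The proof has two parts.

The first part is thermodynamic. Slow dynamics spends most of its time near Gibbs measures; this goes back to Holley [10], and is developed for trees in [11] and for finite chains in [12]. That does not prevent an escape from the state. We exclude escapes by closing the schedule into a cycle and applying the second law at the initial temperature only.

The second part shows that a stable state is isolated among the Gibbs measures that a local dynamics can approach. It uses two known features of factors of independent variables on trees: their correlations obey $\ell^2$ bounds [13], and their small sets are nearly forests [14]. We prove the weighted versions that are needed in a random environment.

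Section 1 states the theorem. Section 2 derives it from isolation, which is proved in Section 3. Sections 4 and 5 verify the hypotheses for large degree and for low temperature. Two auxiliary lemmas are proved in the appendices.

## 1. Preliminaries

### 1.1 The model and its dynamics

Fix $K,L\ge3$. Let $G_N$ be factor graphs with $N$ variables of degree $L$ and clauses of size $K$. We assume that, for every $R$, the ball of radius $R$ around all but $o(N)$ variables is a tree. Random regular factor graphs have this property. The Hamiltonian is

$$H(\sigma)=-\sum_aJ_a\prod_{i\in\partial a}\sigma_i,\qquad \sigma_i,J_a\in\{\pm1\}.$$

At inverse temperature $\beta$, spin $i$ flips at rate $c(\beta\Delta_iH)$, where $\Delta_iH$ is the change in energy. The function $c:\mathbb R\to(0,1]$ is continuous and satisfies $c(x)=e^{-x}c(-x)$. This includes the Metropolis and heat-bath rules.

The system starts at equilibrium at inverse temperature $\beta_e$, in one of two ensembles.

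In the *planted ensemble*, $\sigma_0$ is uniform and $J_a=\tilde J_a\prod_{i\in\partial a}\sigma_0(i)$. The $\tilde J_a$ are independent and equal $-1$ with probability $\epsilon=1/(1+e^{2\beta_e})$. Given $J$, the configuration $\sigma_0$ has the Boltzmann law at $\beta_e$.

In the *random ensemble*, the $J_a$ are independent and uniform, and $\sigma_0$ is a Boltzmann sample. We say that $\beta_e$ is *above the Kauzmann temperature* if the partition function satisfies $\log\mathbb EZ-\mathbb E\log Z=o(N)$.

### 1.2 The state-following equation

Multiplying every spin by $\sigma_0(i)$ turns the planted ensemble into one with $\sigma_0\equiv1$ and independent couplings distributed as $\tilde J$. We use this gauge unless we say otherwise.

Let $\mathbb T$ be the infinite regular factor tree. We write its edges as $e=(i\to a)$ and call $i$ the tail. Deleting $e$ leaves the part *behind* $e$, which contains $i$, and the *front* of $e$. The *children* of $e$ are the $d=(K-1)(L-1)$ edges $(j\to b)$ with $b\in\partial i\setminus a$ and $j\in\partial b\setminus i$. Children have depth one behind $e$, their children have depth two, and so on. Belief propagation is the equation $h=\Phi_\beta h$, where

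$$(\Phi_\beta h)_{i\to a}=\sum_{b\in\partial i\setminus a}u_{b\to i},\qquad u_{b\to i}=\operatorname{artanh}\Big(J_b\tanh\beta\prod_{j\in\partial b\setminus i}\tanh h_{j\to b}\Big).\tag{1}$$

Every solution defines a Markov Gibbs measure on $\mathbb T$. Its marginal on a finite subtree is the Boltzmann law with the incoming $u$'s as boundary fields.

Fix a compact interval $I\subset[0,\infty)$ containing $\beta_e$. Put $\theta=\tanh(\max I)<1$ and $D=[-L\max I,L\max I]$. All messages take values in $D$. Constants $C$ may depend on $K$, $L$, $I$ and the branch defined below, and $\|\cdot\|$ is the $L^2$ norm.

Suppose that $\sigma$ is Gibbs given $J$. Let $h^{(R)}$ be the result of $R$ iterations of (1) started from $\tanh h_{j\to b}=\sigma_j$. The conditional law of the spins of a clause $a$, given the spins at depth at least $R$ behind its edges, is proportional to $\exp(\beta J_a\prod\sigma_i+\sum h^{(R)}_{i\to a}\sigma_i)$. This law is a backward martingale in $R$, and it is a bi-Lipschitz function of the $K$ fields. Hence $h^{(R)}$ converges almost surely to a solution $h^{(\infty)}$ of (1), which describes the law of $\sigma$ given its tail. By Jensen's inequality, for every automorphism-equivariant $D$-valued field $k$ that depends only on $J$,

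$$\|h^{(\infty)}-k\|\le C\|h^{(R)}-k\|.\tag{2}$$

Let $\mathcal T_\beta P$ be the law of $(\Phi_\beta h)_e$ when the children carry independent messages of law $P$. The state-following equation of [1] is

$$P=\mathcal T_\beta P.\tag{3}$$

Applying the preceding paragraph to $\sigma_0$, before the change of gauge, shows that $\Phi_{\beta_e}^R(+\infty)$ converges almost surely. Its law $P_e$ solves (3) at $\beta_e$. The glassy phase is the range of $\beta_e$ in which $P_e\ne\delta_0$ [15].

A *branch* is a weakly continuous family $(P_\beta)_{\beta\in I}$ of solutions of (3) with $P_{\beta_e}=P_e$. It predicts the energy and the overlap with $\sigma_0$:

$$e(\beta)=-\frac LK\,\mathbb E\,\frac{\tanh\beta+JY}{1+JY\tanh\beta},\qquad m(\beta)=\mathbb E\tanh\sum_{b=1}^Lu_b.$$

Here $Y=\prod_{j=1}^K\tanh h_j$, and all messages $h$ are independent with law $P_\beta$.

### 1.3 Stability and the theorem

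Regard (1) as a function of the message on one child, the other messages being independent with law $P_\beta$. This gives a random map $\Theta(h)=\operatorname{artanh}(g\tanh h)+s$ with $|g|\le\theta$. Let $\Theta_r$ be the composition of $r$ independent copies. Since $|\Theta'|\le\theta$ and $|\Theta''|\le2|\Theta'|$, we have

$$|\Theta_r''|\le C|\Theta_r'|,\qquad \sup_D|\Theta_r'|\le C\inf_D|\Theta_r'|.\tag{4}$$

For $k=1,2$, define $A_k\varphi(h)=d\,\mathbb E[\Theta'(h)^k\varphi(\Theta(h))]$. The first two stability conditions are:

- **(S1)** $\|A_2^r1\|_\infty<1$ for some $r$.
- **(S2)** The equation $A_1\varphi=\varphi$ has no nonzero solution in $C^1(D)$.

Condition (S1) is the de Almeida–Thouless condition: the spin-glass susceptibility is finite. Condition (S2) excludes a spinodal or a bifurcation, because $A_1$ is the linearization of (3) acting on derivatives of test functions.

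If (S1) holds throughout $I$, then (4), submultiplicativity and compactness give $\lambda<1$ such that

$$d^r\,\mathbb E\sup_D|\Theta_r'|^2\le C\lambda^r\qquad(\beta\in I,\ r\ge0).\tag{5}$$

The next lemma says that the solution is endogenous in the sense of [16]. It is proved in Appendix A.

**Lemma 1.** *Suppose that a branch satisfies (S1) on $I$. Then there are solutions $h^\beta$ of (1), continuous in $\beta$ in $L^2$, such that $h^\beta_e$ has law $P_\beta$ and is an equivariant function of the couplings behind $e$. Moreover $h^{\beta_e}=\lim_R\Phi^R_{\beta_e}(+\infty)$.*

Let $\mu_\beta$ be the law of $(J,\sigma)$ when $\sigma$ is drawn from the Gibbs measure defined by $h^\beta$. The third condition is purity:

- **(S3)** For almost every $J$, this Gibbs measure is extremal.

Equivalently, $h^{(R)}\to h^\beta$ under $\mu_\beta$, so that there is no reconstruction inside the state. It suffices to check this convergence in the cavity measure behind an edge, because the restriction of $\mu_\beta$ has a bounded density with respect to that measure.

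A branch is *stable* if (S1)–(S3) hold at every $\beta\in I$.

**Theorem 1.** *Let $(P_\beta)_{\beta\in I}$ be a stable branch, and let $\gamma:[0,1]\to I$ be Lipschitz with $\gamma(0)=\beta_e$. Run the dynamics at inverse temperature $\gamma(\delta t)$. Start from the planted ensemble, or from the random ensemble if $\beta_e$ is above the Kauzmann temperature. Then for every $u\in(0,1]$, in the original variables,*

$$\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb E\left[\Big|\frac{H(\sigma_{u/\delta})}N-e(\gamma(u))\Big|+\Big|\frac{\sigma_{u/\delta}\cdot\sigma_0}N-m(\gamma(u))\Big|\right]=0.$$

*More generally, in the gauge $\sigma_0\equiv1$, the local law of $(J,\sigma_{u/\delta})$ converges to $\mu_{\gamma(u)}$ in the same limit.*

The schedule need not be monotone. In particular there is no hysteresis along a stable branch.

Purity cannot be dropped. The paramagnetic solution $\delta_0$ satisfies (S1) and (S2) at every temperature, and has $e(\beta)=-(L/K)\tanh\beta$. Take $\beta_e=0$ and $L>K$. A first-moment bound puts the ground-state energy per spin strictly above $-L/K$, so this solution cannot be followed to low temperature.

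### 1.4 Reduction to the tree

Give the nodes of $\mathbb T$ independent *marks*: a coupling for each clause, and a Poisson clock with uniform labels for each variable. A *factor* is a measurable function of the marks that is equivariant under the automorphisms preserving node types. We use the mass-transport principle for factors [17].

The graphical construction makes $\sigma_t$ a factor. Write $\nu_t$ for the law of $(J,\sigma_t)$. For bounded $t$, the spin $\sigma_t(i)$ is determined by the marks in a bounded ball, outside an event of small probability that depends only on the clocks. In the planted ensemble, the local statistics on $G_N$ therefore converge to $\nu_t$. By Azuma's inequality, those of the bounded-range approximation concentrate at an exponential rate.

The relative entropy of the random ensemble with respect to the planted one is $\log\mathbb EZ-\mathbb E\log Z$. When this is $o(N)$, events of exponentially small planted probability have vanishing probability in the random ensemble. The local limit is then the same.

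It remains to prove that $\nu_{u/\delta}\to\mu_{\gamma(u)}$ as $\delta\to0$.

## 2. Evolution of states along closed cycles

Fix a metric $\operatorname{dist}$ for weak convergence. Let $\mathcal C$ be the closure of the set of laws of $(J,\sigma)$ in which $\sigma$ is a factor. The following statement is proved in Section 3.

**Proposition 2 (isolation).** *For a stable branch there is $\eta_0>0$ with the following property. If $\beta\in I$, and $\nu\in\mathcal C$ is Gibbs at $\beta$ with $\operatorname{dist}(\nu,\mu_\beta)\le\eta_0$, then $\nu=\mu_\beta$.*

### 2.1 Dissipation and relaxation

In this subsection $J$ and $\sigma_t$ denote the variables before the change of gauge, while $\nu_t$ still denotes the law after it. Write $\Omega_ig(\sigma)=c(\beta\Delta_iH)\,(g(\sigma^i)-g(\sigma))$, where $\sigma^i$ is $\sigma$ with spin $i$ flipped.

We use standard facts from [18, Chapter IV]. A measure $\pi$ is Gibbs if and only if $\pi(\Omega_ig)=0$ for every $i$ and every local $g$. In that case the semigroup $e^{t\Omega}$ is self-adjoint on $L^2(\pi)$. Its Dirichlet form is $\mathcal E=\sum_i\mathcal E_i$, where $\mathcal E_i(f,g)=-\pi(f\Omega_ig)$.

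**Lemma 3.** *At constant inverse temperature $\beta_e$, we have $\nu_t\to\mu_{\beta_e}$ as $t\to\infty$.*

*Proof.* Given $J$, the law $\pi$ of $\sigma_0$ is Gibbs. For local $g$, the spectral theorem shows that $e^{t\Omega}g$ converges to the projection of $g$ on the functions with $\mathcal E=0$. These are the functions invariant under every single flip, that is, the tail-measurable functions. Thus $\sigma_t$ becomes an independent sample from the law of $\sigma_0$ given its tail. In the gauge, that law has messages $h^{\beta_e}$. ∎

Enumerate the cylinder indicators $g_k(J,\sigma)$, fix a variable $o$, and put

$$\iota(t)=\sum_{k\ge1}2^{-k}\big(\mathbb E\,\Omega_og_k(J,\sigma_t)\big)^2,$$

where $\Omega_o$ is taken at the current temperature. Let $E(t)$ be the expected energy per spin on the tree.

**Lemma 4 (second law).** *If a Lipschitz schedule $\beta(t)$ starts and ends at $\beta_e$, then*

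$$\int\iota(t)\,dt\le2W,\qquad W=\int E(t)\beta'(t)\,dt.$$

*Proof.* On $G_N$, let $\rho_t$ be the law of $\sigma_t$ given $J$. Let $F_i(\sigma)=\rho_t(\sigma)c(\beta\Delta_iH)$. The entropy production at $i$ is

$$\mathcal I_i=\tfrac12\sum_\sigma\big(F_i(\sigma)-F_i(\sigma^i)\big)\log\frac{F_i(\sigma)}{F_i(\sigma^i)}\ \ge\ \tfrac12\Big(\sum_\sigma|F_i(\sigma)-F_i(\sigma^i)|\Big)^2.$$

Hence $\rho_t(\Omega_ig)^2\le2\mathcal I_i$ whenever $|g|\le1$.

The relative entropy of $\rho_t$ with respect to the current Boltzmann measure has derivative

$$-\sum_i\mathcal I_i+\beta'\big(\rho_t(H)+\partial_\beta\log Z\big).$$

It starts at zero and ends nonnegative, and the term with $\log Z$ integrates to zero over the cycle. So $\int\sum_i\mathcal I_i\,dt\le\int\rho_t(H)\beta'\,dt$. Average over $J$, divide by $N$, and let $N\to\infty$. ∎

Consider a sequence of schedules $\beta_n$ whose Lipschitz constants tend to zero. Call times $t_n\to\infty$ *quiet* if $\int_{t_n-T}^{t_n}\iota_n\,dt\to0$ for every fixed $T$.

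**Lemma 5.** *If the times $t_n$ are quiet and $\beta_n(t_n)\to\beta$, then every limit point of $\nu^n_{t_n}$ is Gibbs at $\beta$.*

*Proof.* We must show that the Gibbs property holds given both $J$ and $\sigma_0$. Fix $T$. Choose $t_n'\in[t_n-2T,t_n-T]$ with $\iota_n(t_n')\to0$. Pass to a subsequence along which $t_n-t_n'\to T'$ and $(\sigma_0,J,\sigma_{t_n'})$ converges in law. In the limit, the last component $\sigma$ has a Gibbs law $\pi$ given $J$. By locality, the limit at time $t_n$ is obtained by running the dynamics at $\beta$ for time $T'$.

Let $F(\sigma_0,J)$ be local with $|F|\le1$, let $g(\sigma)$ be local, and put $f=\mathbb E[F\mid J,\sigma]$. Self-adjointness gives

$$\big|\mathbb E[F\,e^{T'\Omega}\Omega_og(\sigma)\mid J]\big|=\big|\mathcal E_o(e^{T'\Omega}f,g)\big|\le C_g\,\mathcal E(e^{T'\Omega}f,e^{T'\Omega}f)^{1/2}\le C_gT^{-1/2}.$$

Since $T$ is arbitrary, every limit point at time $t_n$ satisfies $\mathbb E[F\,\Omega_og]=0$. It is therefore Gibbs given $(\sigma_0,J)$, and the change of gauge preserves this property. ∎

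### 2.2 Proof of Theorem 1

For $s\in[0,1]$, let $\gamma_s$ follow $\gamma$ up to time $s$, retrace it, and then stay at $\beta_e$:

$$\gamma_s(u)=\gamma\big(\max\{0,\min\{u,2s-u\}\}\big),\qquad 0\le u\le2.$$

Fix $\eta\in(0,\eta_0]$. By Lemma 3, choose $T_0$ such that the dynamics at constant $\beta_e$ stays within $\eta/2$ of $\mu_{\beta_e}$ after time $T_0$. For the schedule $\gamma_s(\delta t)$, put

$$\Delta(\delta,s)=\max_{T_0\le t\le2/\delta}\operatorname{dist}\big(\nu_t,\mu_{\gamma_s(\delta t)}\big).$$

This is continuous in $s$, and $\Delta(\delta,0)\le\eta/2$. It suffices to prove that $\Delta(\delta,1)<\eta$ for small $\delta$.

Otherwise there are $\delta_n\to0$ and $s_n$ with $\Delta(\delta_n,s_n)=\eta$. We may assume that $s_n$ converges. Let the maximum be attained at $t_n$. On bounded time intervals the dynamics converges to the one at constant $\beta_e$, so $t_n\to\infty$.

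The quantities $W_n$ in Lemma 4 are bounded. For each $T$, the function $u\mapsto\int_{u/\delta_n-T}^{u/\delta_n}\iota_n\,dt$ therefore tends to zero in $L^1(du)$. Along a subsequence, the times $u/\delta_n$ are quiet for almost every $u$. At those times, every limit point is Gibbs, belongs to $\mathcal C$, and lies within $\eta$ of the branch. By Proposition 2 it lies on the branch. Since $\oint e(\beta)\,d\beta=0$, dominated convergence gives

$$W_n=\int_0^2\big[E_n(u/\delta_n)-e(\gamma_{s_n}(u))\big]\gamma_{s_n}'(u)\,du\longrightarrow0.$$

By Lemma 4, *every* sequence of times tending to infinity is now quiet, including $t_n$. Lemma 5 produces a Gibbs measure in $\mathcal C$ at distance exactly $\eta$ from the branch. This contradicts Proposition 2. ∎

## 3. Stable states are isolated

The deviation from $h^\beta$ could be spread over the tree, or concentrated on a rare set where the linearization of (1) is inaccurate. We exclude the second possibility first, and then treat the linear equation.

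### 3.1 Paths and small sets

Let $i$ and $j$ share a clause $b$. Put $w(j,i)=\partial u_{b\to i}/\partial h_{j\to b}$, evaluated at $h^\beta$. Let $s_i^2$ be the variance of $\sigma_i$ in the state; it is bounded away from zero. The covariance of $\sigma_i$ and $\sigma_j$ equals $s_i^2w(j,i)$. Hence, for $0<\tau<1-\theta$, the weight

$$\chi(i,j)=\tau+|w(j,i)|\,s_i/s_j$$

is symmetric and at most one. Extend $\chi$ multiplicatively along paths. Distances between variables count the clauses crossed. The *density* of a factor set of nodes is its expected number of elements per variable.

**Lemma 6.** *Assume (S1) on $I$. There are $\tau,\kappa_0>0$ and $\Lambda<1$ such that, for every $\beta\in I$ and $r\ge1$, there is a factor set of $r$-good variables with the following properties. Let $\chi_r(i,j)=\chi(i,j)$ if $i,j$ are at distance $r$ and every variable on their path is $r$-good, and let $\chi_r(i,j)=0$ otherwise.*

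- *(a) For every $n$, a variable fails to be $r$-good with probability at most $C_ne^{-nr}$.*
- *(b) Almost surely, $\chi_r$ has norm at most $C\Lambda^r$ on $\ell^2$ of the variables.*
- *(c) Let $\mathcal A$ be a factor set of variables of density at most $\alpha$, and let $r\le\kappa_0\log(1/\alpha)$. Then $\|1_{\mathcal A}\chi_r(1_{\mathcal A}f)\|\le C\Lambda^r\|f\|$ for every bounded factor $f$.*

*In addition:*

- *(d) For small $\alpha$, a factor set of nodes of density at most $\alpha$ spans a graph of mean degree at most $2+C/\log(1/\alpha)$.*

The proof is in Appendix B.

### 3.2 A deviation cannot concentrate on a rare set

**Lemma 7.** *Assume (S1) on $I$. There are $p\in(2,4]$ and $x_0>0$ with the following property. Let $\beta\in I$, and let $h$ be a $D$-valued factor on the edges. If $x=\|h-h^\beta\|\le x_0$ and $\|h-\Phi_\beta h\|\le x^6$, then $\|h-h^\beta\|_p\le Cx$.*

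*Proof.* Put $\xi=h-h^\beta$, and assume $x>0$. Choose $\tau_0\in(0,1)$ so small that, if $|\xi_v|\le\tau_0$ for all children $v$ of $e$, then

$$|(\Phi_\beta h)_e-h_e^\beta|\le\sum_v\chi(i,j)\frac{s_j}{s_i}|\xi_v|,\tag{6}$$

where $i$ and $j$ are the tails of $e$ and $v$. Call an edge *big* if $|\xi|>\tau_0$. Call it *faulty* if $|h-\Phi_\beta h|>x^3$; this has probability at most $x^6$. Call it *$r$-calm* if no edge at depth $1,\dots,r$ behind it is big.

*Step 1: calm edges.* For every sufficiently small $\kappa>0$, we claim that there are $C$ and $\eta\in(0,1]$ such that

$$\mathbb P\big(e\text{ is }r\text{-calm},\ |\xi_e|>yx\big)\le Cy^{-2-\eta},\qquad r=\lfloor\kappa\log y\rfloor,\quad 1\le y\le|D|/x.\tag{7}$$

We may assume that $y$ is large and $d^r\le y^{1/4}$. By Lemma 6(a), outside an event of probability $Cy^{-3}$, all variables within depth $r$ are $r$-good and no edge within that depth is faulty. For calm $e$, iteration of (6) then gives

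$$|\xi_e|\le C\sum_{v\text{ at depth }r}\chi_r(i,j)|\xi_v|+Cd^rx^3.$$

Let $\mathcal A$ be the set of tails of edges with $|\xi|>\sqrt y\,x$. Its density is at most $L/y$. The terms with $j\notin\mathcal A$ contribute at most $Cy^{3/4}x$. With $f(j)=\max_b|\xi_{j\to b}|$, the event in (7) thus forces $i\in\mathcal A$ and $\chi_r(1_{\mathcal A}f)(i)\ge yx/C$. Lemma 6(c) and Chebyshev's inequality bound its probability by $C\Lambda^{2r}y^{-2}$. This proves (7).

*Step 2: big edges.* Put $\tau_1=(1-\theta)\tau_0/(4d)$, and choose $n_0$ with $\theta^{n_0}|D|\le\tau_0/2$. Apply (7) with $y=\tau_1/x$, and let $r$ be the corresponding depth.

Call an edge *clear* if it is $r$-calm and not big. Call a big edge *fed* if, at some depth $0,\dots,n_0$ behind it, there is a faulty edge or a clear edge with $|\xi|>\tau_1$. By (7),

$$\mathbb P(e\text{ is fed})\le Cx^{2+\eta}.\tag{8}$$

Let $e$ be big and not fed. Some edge at depth less than $n_0$ behind $e$ has two children that are not clear. Indeed, otherwise we could follow the unique child that is not clear, for $n_0$ steps or until there is none. Using $|\xi_{e'}|\le\theta\sum_v|\xi_v|+x^3$ at each step would give

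$$|\xi_e|\le\theta^{n_0}|D|+\frac{d\tau_1+x^3}{1-\theta}\le\tau_0.$$

Thus there are two big edges $e',e''$ behind $e$, at depth at most $r+n_0$, whose paths to $e$ meet at a node $z(e)$ within depth $n_0$ of $e$. We make these choices equivariantly, using the clocks to break ties. For a fed edge, let $z(e)$ be its tail.

For each big edge $e$ that is not fed, take the path from $z(e')$ to $z(e'')$. It has at most $5r$ edges when $x$ is small. It passes through $z(e)$ along two edges that lead away from $e$. Let $\Gamma$ be the union of these paths. Its density $\alpha$ is at most $Crx^2\le x$.

Consider an endpoint $z(e')$ of one of the paths. Either it is the tail of a fed edge, or it has degree at least three in $\Gamma$. In the latter case the three edges are the one by which the path arrives and the two used by the path of $e'$.

Let $\alpha_1$ be the density of tails of fed edges, and $\alpha_3$ the density of nodes of degree at least three in $\Gamma$. Every other node of $\Gamma$ has degree two. Following $\Gamma$ from such a node, one meets one of these two sets within $5r$ steps. This observation and Lemma 6(d) give, respectively,

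$$\alpha\le Cr(\alpha_1+\alpha_3),\qquad \alpha_3-\alpha_1\le\frac{C\alpha}{\log(1/x)}.$$

These constants do not depend on $\kappa$, and $r\le\kappa\log(1/x)$. Taking $\kappa$ small gives $\alpha\le Cr\alpha_1$. Every big edge is fed or lies within bounded distance of $\Gamma$. By (8), there is $\eta_1>0$ such that, for small $x$,

$$\mathbb P(e\text{ is big})\le x^{2+\eta_1}.\tag{9}$$

*Step 3: all edges.* Apply (7) again, with a new $\kappa$ satisfying $\kappa\log d\le\eta_1/2$. By (9), an edge fails to be $r$-calm with probability at most $Cd^rx^{2+\eta_1}\le Cy^{-2-\eta_1/2}$. Hence, for some $\eta_2>0$, we have $\mathbb P(|\xi_e|>yx)\le Cy^{-2-\eta_2}$ for all $y\ge1$. Integration proves the lemma. ∎

### 3.3 The linearized equation

Let $\mathcal B_\beta$ be the linearization of $\Phi_\beta$ at $h^\beta$, acting on factors on the edges. Thus

$$\mathcal B_\beta^rf(e)=\sum_{v\text{ at depth }r}W_{e,v}f(v),$$

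where $W_{e,v}$ is the product of the $w$'s along the path. This operator is bounded on $L^2$.

Differentiating $A_1^r\varphi=d^r\mathbb E[\Theta_r'\,\varphi\circ\Theta_r]$ gives

$$\|A_1^r\varphi\|_{C^1}\le C\lambda^r\|\varphi\|_{C^1}+C_r\|\varphi\|_\infty.$$

The inclusion $C^1(D)\subset C(D)$ is compact. By Hennion's theorem [19], such an inequality implies that the essential spectral radius of $A_1$ on $C^1(D)$ is at most $\lambda$. Under (S2), the operator $1-A_1$ is therefore invertible on $C^1(D)$.

**Lemma 8.** *Assume (S1) on $I$ and (S2) at $\beta$. If the factors $f_n$ are bounded in $L^p$ for some $p>2$, and $\|f_n-\mathcal B_\beta f_n\|\to0$, then $\|f_n\|\to0$.*

*Proof.* Write $\mathcal B=\mathcal B_\beta$. We use the Hoeffding decomposition $F=\sum_SF_S$ of a function of the marks, indexed by finite sets $S$ of nodes. Put

$$\mathsf N_\rho F=\sum_S\rho^{|S|}F_S,\qquad \operatorname{Inf}(F)=\sum_S|S|\,\|F_S\|^2=\tfrac12\sum_z\|F-F^z\|^2,$$

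where $F^z$ is $F$ with the mark at $z$ resampled. Let $\Pi f(e)$ be the conditional expectation of $f(e)$ given the marks behind $e$. The operators $\Pi$ and $\mathsf N_\rho$ commute. The first two steps show that $\|f_n-\Pi f_n\|\to0$.

*Step 1: there is no part of high degree.* Let $V(e,v)=W_{e,v}$ if every variable on the path is $r$-good, and $V(e,v)=0$ otherwise. For large $r$, Lemma 6(b) gives $\|V\|_{\ell^2\to\ell^2}\le1/2$. Lemma 6(a) and Hölder's inequality give $\|(\mathcal B^r-V)f\|\le o_r(1)\|f\|_p$.

Select each node independently with probability $1-\rho$. Let $\mathcal G$ be generated by the selection and the marks of the unselected nodes. Put $\bar V=\mathbb E[V\mid\mathcal G]$ and $f^\circ=f-\mathbb E[f\mid\mathcal G]$. The operator $\bar V$ also has norm at most $1/2$ on $\ell^2$. We claim that

$$\|\bar Vf^\circ\|\le\tfrac12\|f^\circ\|.\tag{10}$$

Take the Hoeffding decomposition in the selected marks, conditionally on $\mathcal G$, and put $Q_zF=\sum_{S\ni z}|S|^{-1/2}F_S$. Then $\|F^\circ\|^2=\sum_z\|Q_zF\|^2$, and $Q_z$ commutes with multiplication by $\bar V(e,v)$. Mass transport exchanges the sum over $z$ at fixed $e$ for a sum over $e$ at fixed $z$. Apply the $\ell^2$ bound to the function $v\mapsto Q_zf(v)$, and transport back. This proves (10).

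For fixed $r$, the entries of $V-\bar V$ tend to zero in every finite moment as $\rho\to1$. Apply the projection $f\mapsto f^\circ$ to

$$f_n=\bar Vf_n+(V-\bar V)f_n+(\mathcal B^r-V)f_n+(1-\mathcal B^r)f_n.$$

Use (10), and let $n\to\infty$, then $\rho\to1$, then $r\to\infty$. Since $\|f-\mathsf N_\rho f\|^2\le\langle f,(1-\mathsf N_\rho)f\rangle=\|f^\circ\|^2$, we obtain

$$\lim_{\rho\to1}\limsup_n\|f_n-\mathsf N_\rho f_n\|=0.\tag{11}$$

*Step 2: the part of low degree does not depend on the front.* Let $f_n^M$ be $f_n$ truncated at $\pm M$, and put $g=\mathsf N_\rho(1-\Pi)f_n^M$. Then $|g|\le2M$ and $\Pi g=0$. Also, pointwise in the marks,

$$\sum_z\mathbb E'(g-g^z)^2\le\frac{4M^2}{1-\rho},\tag{12}$$

where $\mathbb E'$ averages over the resampled mark. To see this, write $g$ as an expectation under the product measure that keeps each mark with probability $\rho$. Under that measure, the variances of the one-coordinate conditional expectations sum to at most $4M^2$. The $z$th variance is at least $(1-\rho)\mathbb E'(g-g^z)^2$.

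By mass transport, the adjoint of $\mathcal B^r$ is

$$(\mathcal B^r)^*g(v)=\sum_eX_e,\qquad X_e=W_{e,v}\,g(e),$$

where the sum is over the $d^r$ edges having $v$ at depth $r$. The weight $W_{e,v}$ depends only on marks behind $e$. Thus $(X_e)_S=0$ unless $S$ meets the front of $e$. These fronts are disjoint, so at most $|S|$ terms contribute to a given $S$. By Cauchy–Schwarz,

$$\|(\mathcal B^r)^*g\|^2\le\sum_e\operatorname{Inf}(X_e).\tag{13}$$

Changing one coupling alters $h_e^\beta$ only through the path from that coupling to $e$. So (5) gives $\operatorname{Inf}(h_e^\beta)\le C\sum_k\lambda^k<\infty$.

The weight $W_{e,v}$ is a function of $O(r)$ independent inputs: $h_v^\beta$, the side messages along the path, and the couplings of each step. Each mark affects at most one input. By (4), changing an input at step $k$ by an amount $\zeta$ changes $W_{e,v}$ by at most $C|\zeta|$ times the product of $\sup|\Theta'_{k-1}|$ and $\sup|\Theta'_{r-k}|$ for the two remaining pieces of the path. These two suprema are independent of each other and of that input. Thus (5) gives

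$$\mathbb EW_{e,v}^2+\operatorname{Inf}(W_{e,v})\le C(r+1)(\lambda/d)^r.$$

The product rule and (12) now bound (13) by $C_{M,\rho}(r+1)\lambda^r$. Moreover $\langle g,f_n\rangle=\langle(\mathcal B^r)^*g,f_n\rangle+o_n(1)$. Let $n\to\infty$, then $r\to\infty$, then $M\to\infty$. This gives $\langle\mathsf N_\rho(1-\Pi)f_n,f_n\rangle\to0$ for each $\rho<1$. Together with (11), it proves $\|f_n-\Pi f_n\|\to0$.

*Step 3: the remaining part.* We may now replace $f_n$ by $\Pi f_n$. The pairs $(h_v^\beta,f_n(v))$ at a given depth are then independent. Consequently, for $\varphi\in C^1(D)$,

$$\mathbb E[\varphi(h^\beta)\mathcal Bf_n]=\mathbb E[(A_1\varphi)(h^\beta)f_n].$$

Since $1-A_1$ is invertible, it follows that

$$|\mathbb E[\varphi(h^\beta)f_n]|\le o_n(1)\|\varphi\|_{C^1}.\tag{14}$$

Expand $\|\mathcal B^rf_n\|^2$. The diagonal terms total at most $C\lambda^r\|f_n\|^2$. In a term with $v\ne v'$, condition on all marks not behind $v$. The factor $W_{e,v}W_{e,v'}f_n(v')$ is then a function of $h_v^\beta$ with $C^1$ norm at most $C_r|f_n(v')|$. By (14), this term tends to zero. Taking $r$ large gives $\|f_n\|^2\le\frac12\|f_n\|^2+o(1)$. ∎

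### 3.4 Proof of Proposition 2

Suppose the proposition fails. Then there are $\beta_n\to\beta$ and measures $\nu_n\in\mathcal C$, Gibbs at $\beta_n$, such that $\nu_n\to\mu_\beta$ and $\nu_n\ne\mu_{\beta_n}$. Under $\nu_n$, put $\bar x_n=\|h^{(\infty)}-h^{\beta_n}\|$. This is positive, since otherwise $\nu_n=\mu_{\beta_n}$.

For fixed $R$, the field $h^{(R)}$ is a local function of $(J,\sigma)$. The law of $J$ is fixed, and $h^{\beta_n}\to h^\beta$ in $L^2$. Thus (2) gives

$$\limsup_n\bar x_n\le C\|h^{(R)}-h^\beta\|_{L^2(\mu_\beta)}.$$

By (S3), the right side tends to zero as $R\to\infty$. Hence $\bar x_n\to0$.

For fixed $n$, the residual $\|h^{(R)}-\Phi_{\beta_n}h^{(R)}\|=\|h^{(R)}-h^{(R+1)}\|$ tends to zero as $R\to\infty$. Choose $R$ large, and then approximate $\nu_n$ by the law of a factor. Evaluating $h^{(R)}$ on that factor gives a factor $h_n$ with

$$x_n:=\|h_n-h^{\beta_n}\|\in[\bar x_n/2,2\bar x_n],\qquad\|h_n-\Phi_{\beta_n}h_n\|\le x_n^6.$$

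Put $f_n=(h_n-h^{\beta_n})/x_n$. It has norm one, and by Lemma 7 it is bounded in $L^p$. Since $h_n-h^{\beta_n}$ is bounded and $p\le4$, Taylor's formula gives

$$\|f_n-\mathcal B_{\beta_n}f_n\|\le x_n^5+Cx_n^{-1}\|(h_n-h^{\beta_n})^2\|\le x_n^5+Cx_n^{p/2-1}\to0.$$

Hölder's inequality and Lemma 1 give $\|(\mathcal B_{\beta_n}-\mathcal B_\beta)f_n\|\to0$. Lemma 8 now yields $\|f_n\|\to0$, a contradiction. ∎

## 4. First application: large degree and the fully connected equations

Put $\beta=\hat\beta/\sqrt L$ and $\beta_e=\hat\beta_e/\sqrt L$. With $z$ standard normal, the fully connected equations of [1] read, in this normalization,

$$m=\mathbb E\tanh G,\qquad q=\mathbb E\tanh^2G,\qquad G=\hat\beta\hat\beta_em^{K-1}+\hat\beta q^{(K-1)/2}z.\tag{15}$$

For $Q\in[q,1]$, let $G'$ be an independent centered normal variable of variance $\Delta=\hat\beta^2(Q^{K-1}-q^{K-1})$. Put

$$\Psi(Q)=e^{-\Delta/2}\,\mathbb E\,\frac{\cosh(G+G')\tanh^2(G+G')}{\cosh G}.$$

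Call a solution of (15) stable if:

- **(G1)** $(K-1)\hat\beta^2q^{K-2}\,\mathbb E\cosh^{-4}G<1$.
- **(G2)** The Jacobian of the right side of (15) in $(m,q)$ has spectral radius less than one.
- **(G3)** $\Psi(Q)\ne Q$ for $q<Q\le1$.

The equilibrium solution is the largest solution $m=q=q_e$ at $\hat\beta=\hat\beta_e$. It is positive in the glassy phase.

**Theorem 2.** *Fix $K\ge3$. For all but countably many $\hat\beta_e$ with $q_e>0$, the equilibrium solution is stable. It then continues to a maximal open interval of stable solutions of (15). For every compact subinterval $\hat I$ containing $\hat\beta_e$ and all sufficiently large $L$, there is a stable branch on $I=\hat I/\sqrt L$, so Theorem 1 applies. As $L\to\infty$, its laws $P_\beta$ converge to those of $G$.*

*Proof. The equilibrium solution.* Put $\psi(s)=\mathbb E\tanh(s+\sqrt s\,z)$. At equilibrium, $G$ has mean and variance $s=\hat\beta_e^2q_e^{K-1}$. Write $X=\tanh G$, and put

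$$V=\mathbb E(1-X^2)^2,\qquad U=\mathbb EX^2(1-X^2)=\mathbb EX(1-X^2),$$

where the last equality is the Nishimori identity. With $c_0=(K-1)\hat\beta_e^2q_e^{K-2}$, the Jacobian is

$$c_0\begin{pmatrix}V+U&-U\\2U&V-2U\end{pmatrix}.$$

Its eigenvalues are $c_0V$ and $c_0(V-U)$. Gaussian integration by parts gives $s(V-U)=\mathbb E[GX(1-X^2)]\ge0$.

The number $c_0V$ is the slope of $q\mapsto\psi(\hat\beta_e^2q^{K-1})$ at its largest fixed point, so it is at most one. Equality requires $s$ to be a critical point of the nonconstant analytic function $s/\psi(s)^{K-1}$. Outside countably many $\hat\beta_e$, we therefore have (G1) and (G2). At equilibrium $\Psi(Q)=\psi(\hat\beta_e^2Q^{K-1})$, which gives (G3).

In general, differentiation in $\Delta$ gives

$$\Psi(Q)-q=\int_0^\Delta\Upsilon(v)\,dv,\qquad\Upsilon(v)=e^{-v/2}\,\mathbb E\frac{\cosh^{-3}(G+\sqrt v\,z')}{\cosh G},\tag{16}$$

with $z'$ an independent standard normal variable. The ratio $(\Psi(Q)-q)/(Q-q)$ extends continuously to $Q=q$, where it equals the left side of (G1). So (G1) and (G3) together say that this ratio is less than one on all of $[q,1]$. Stability is thus an open condition, and the implicit function theorem gives the interval.

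*Existence of the branch.* Represent a law $P$ by its moments $M(P)=(\mathbb E\tanh^kh)_{k\ge1}\in\ell^\infty$. Let $\mathcal M(m,q)$ be the corresponding sequence for $G$. The functions $\varphi=\tanh^k$ are uniformly bounded in the strip $|\operatorname{Im}h|\le\pi/4$. Hence, for small $y$,

$$\varphi(S+\operatorname{artanh}y)=\varphi(S)+\varphi'(S)y+\tfrac12\varphi''(S)y^2+\sum_{j\ge3}\varphi_j(S)y^j,\qquad|\varphi_j|\le C^j,$$

uniformly in $k$ and real $S$. For $y=\tanh u_{b\to i}$ we have $\mathbb Ey^j=\tanh^j\!\beta\ \mathbb EJ^j\,M_j^{K-1}$.

Replacing the clause messages one at a time gives $M(\mathcal T_\beta P)=\mathcal M(M_1,M_2)+O(L^{-1/2})$. Now suppose that the first two moments of $P$ and $P'$ are within $\eta$ of $(m,q)$. The same replacement gives

$$M(\mathcal T_\beta P)-M(\mathcal T_\beta P')=D\mathcal M(m,q)\binom{M_1-M_1'}{M_2-M_2'}+O(\eta+L^{-1/2})\|M-M'\|_\infty.$$

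By (G2), the linear map on the right has spectral radius less than one. In an equivalent norm, $\mathcal T_\beta$ is therefore a contraction of a fixed small ball around $\mathcal M(m,q)$, for large $L$ and locally uniformly in $\hat\beta$. Its fixed point $P_\beta$ is continuous in $\beta$ and lies within $O(L^{-1/2})$ of the center. At $\beta_e$, the iteration from $+\infty$ enters the ball after a bounded number of steps, because the Gaussian iteration does. Thus $P_{\beta_e}=P_e$.

*Condition (S1).* Uniformly in $h$, we have $\Theta'(h)=g\cosh^{-2}h\,(1+O(1/L))$ and $\Theta(h)=s+O(L^{-1/2})$. Here $s$ is independent of $g$ and converges in law to $G$, while $d\,\mathbb Eg^2\to(K-1)\hat\beta^2q^{K-2}$. By (G1), $A_2\cosh^{-4}\le\lambda'\cosh^{-4}$ for some $\lambda'<1$. This implies (S1).

*Condition (S2).* Apply the contraction to $(1-t)P_\beta+t\delta_h$ and differentiate at $t=0$. If $\varphi$ is a polynomial in $\tanh$, this shows that $d^n\mathbb E\varphi(\Theta_n(h))$ tends to zero uniformly, up to an additive constant. Hence $A_1^n\varphi'\to0$ as distributions. The spectral projection of $A_1$ for eigenvalues of modulus at least one has finite rank, by Section 3.3, so it annihilates $\varphi'$. These derivatives are dense in $C^1(D)$. The projection is therefore zero.

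*Condition (S3).* In the cavity measure behind $e$, put $Q_R=\mathbb E\tanh^2h_e^{(R)}$ and $q_L=\mathbb E\tanh^2h_e^\beta$. The conditional mean of $\tanh h_e^{(R)}$ given $J$ is $\tanh h_e^\beta$. It suffices to show that $Q_R\to q_L$.

Sample the children's cavity measures independently given $J$. Let $y_b$ and $\hat y_b$ be the values of $\tanh u_{b\to i}$ computed from $h^\beta$ and from $h^{(R)}$. Then $\mathbb E[\hat y_b\mid J]=y_b$ and

$$\mathbb E(\hat y_b-y_b)^2=\tanh^2\!\beta\,(Q_R^{K-1}-q_L^{K-1}).$$

With $Z_\pm(y)=\prod_b(1\pm y_b)$, Bayes' formula gives

$$Q_{R+1}=\mathbb E\frac{(Z_+(\hat y)-Z_-(\hat y))^2}{(Z_+(\hat y)+Z_-(\hat y))(Z_+(y)+Z_-(y))}.$$

Replacing $\hat y$ by $y$ gives $q_L$. Change $y_b$ to $\hat y_b$ one clause at a time. The first-order term has mean zero. For the second-order term, use

$$\partial_y^2\frac{(a+y)^2}{1+ay}=\frac{2(1-a^2)^2}{(1+ay)^3}.$$

The increment is $(1+O(L^{-1/2}))\,\mathbb E(\hat y_b-y_b)^2$ times an expectation involving only the other clauses. Suppose that a fraction $t$ of them has already been changed. By the central limit theorem, that expectation is $\Upsilon(t\Delta_R)+o(1)$, where $\Delta_R=\hat\beta^2(Q_R^{K-1}-q_L^{K-1})$. The integrand is bounded, and the convergence is uniform in $R$ and $t$. Summing the increments,

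$$Q_{R+1}-q_L=(1+o(1))\int_0^{\Delta_R}\Upsilon(v)\,dv.$$

By (16), (G1) and (G3), the right side is at most $\lambda''(Q_R-q_L)$ for some $\lambda''<1$ and all large $L$. ∎

## 5. Second application: cooling to the bottom of a state

**Theorem 3.** *For every $K,L\ge3$ there is $\beta_0$ with the following property. If $\beta_e\ge\beta_0$, there is a stable branch on every compact interval in $[\beta_0,\infty)$ containing $\beta_e$. At every temperature on this branch, a fraction at least $\epsilon/2$ of the clauses is violated.*

Thus slow cooling follows (3) to arbitrarily low temperature and leaves a positive density of violated clauses. In the language of [1], these states do not descend to zero energy.

*Proof.* Constants here depend only on $K$ and $L$. Call a message *strong* if it is at least $3\beta/2$. The absolute value of $u_{b\to i}$ differs from $\min(\beta,\min_j|h_{j\to b}|)$ by at most $\frac12\log K$.

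Call a step along a path *regular* if all its couplings are positive and all its side messages are strong. From an arbitrary input, three regular steps produce messages at least $-C$, $\beta-C$ and $2\beta-C$. For large $\beta$ the last is strong, and a regular step preserves strength.

Let $\omega(P)$ be the probability that a message of law $P$ is not strong. The preceding observations give

$$\omega(\mathcal T_\beta P)\le C(\epsilon+\omega(P)),\qquad\omega(\mathcal T_\beta^3P)\le C(\epsilon+\omega(P)^2).$$

Fix a small $\omega_0$, and then a large $\beta_0$. The class $\mathcal P=\{P:\omega(P)\le\omega_0\}$ is invariant under $\mathcal T_\beta^3$.

At a strong input, $|\Theta'|\le Ce^{-\beta}$. Thus, for independent inputs with laws in $\mathcal P$,

$$d^6\,\mathbb E\sup|\Theta_6'|\le C(\epsilon+\omega_0+e^{-\beta})\le\tfrac12.\tag{17}$$

It follows that $\mathcal T_\beta^6$ contracts $\mathcal P$ in the Wasserstein distance $W_1$. Its unique fixed point $P_\beta$ is also fixed by $\mathcal T_\beta^3$, so $\omega(P_\beta)\le C\epsilon$. Hence $\mathcal T_\beta P_\beta\in\mathcal P$, and uniqueness gives $\mathcal T_\beta P_\beta=P_\beta$. Uniqueness also gives continuity in $\beta$, and the iteration from $+\infty$ shows that $P_{\beta_e}=P_e$. Inequality (17) implies (S1) and (S2).

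For (S3), couple the cavity measures conditioned on the two values of the root spin, one clause at a time. Use a maximal coupling at each clause. If all messages entering a clause from below are strong, its lower spins are all positive with probability at least $1-Ce^{-\beta}$, whatever the upper spin. A disagreement crosses such a clause with probability at most $Ce^{-\beta}$.

Every block of six regular steps contains such a clause, and distinct blocks of a path have independent side inputs. As in (17), the expected number of disagreements at depth $6n$ is at most $2^{-n}$. This proves (S3).

Finally, a clause with negative coupling and $K$ strong incoming messages is violated with probability at least $1-Ce^{-\beta}$. The violated fraction is therefore at least $\epsilon(1-C\epsilon)(1-Ce^{-\beta})\ge\epsilon/2$. ∎

## 6. Conclusions and discussion

For regular XOR-SAT, three properties of a solution on the tree determine the slow dynamics on the graph. The proof needs neither a mixing time for the state nor its free energy. Linear stability and purity make the state isolated, and the second law then prevents the dynamics from leaving it.

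Three limits of the result should be stated. We prove nothing at or beyond the first loss of stability. In particular, we do not compute the residual energy of an annealing that starts in the liquid phase. We take $N\to\infty$ at a fixed cooling rate, so the number of elementary updates is linear in $N$. Finally, for a specified small pair $(K,L)$ and an initial temperature close to the dynamical one, as in the simulations of [1], we have not verified (S1)–(S3) rigorously. Theorem 1 reduces that case to a question about the tree recursion alone.

## Appendix A. Proof of Lemma 1

A solution of (3) defines a unique stationary process of couplings and messages behind an edge, with independent messages at each depth [16]. Call the solution endogenous if the messages are functions of the couplings. By construction, $P_e$ is endogenous.

Fix $\beta_*\in I$. By (5), choose $r$ with $d^r\mathbb E\sup|\Theta_r'|^2\le1/4$ at $\beta_*$. Let $\beta,\beta'$ be near $\beta_*$. At depth $r$, place independent identically distributed pairs $(h_v,h_v')$ with marginals $P_\beta$ and $P_{\beta'}$, and put $x=\mathbb E(h_v-h_v')^2$. Propagate the two coordinates at their respective temperatures, with the same couplings. Let $x^+$ be the mean square difference at the root.

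Up to $O(|\beta-\beta'|)$, this difference is $\sum_vT_v$, where $T_v$ is the change when $h_v$ is replaced by $h_v'$ in a fixed order. The other inputs are independent of the pair at $v$, and their laws are close to $P_{\beta_*}$. Thus $\sum_v\mathbb ET_v^2\le x/3$.

For $v\ne v'$, condition on everything except the pair at $v$. Then

$$T_vT_{v'}=(h_v'-h_v)\varphi(h_v)+O\big((h_v'-h_v)^2\,|h_{v'}'-h_{v'}|\big),\qquad\|\varphi\|_{C^1}\le C|h_{v'}'-h_{v'}|.$$

Up to an error of the same form, the first term is the increment of a primitive of $\varphi$. The expectation of that increment depends only on the two marginals. Hence $|\mathbb ET_vT_{v'}|\le C\sqrt x\,(x+W_1(P_\beta,P_{\beta'}))$.

There is consequently $x_*>0$ such that

$$x\le x_*\quad\Longrightarrow\quad x^+\le x/2+C\big(W_1(P_\beta,P_{\beta'})+|\beta-\beta'|\big).\tag{18}$$

Start from an optimal quadratic coupling at depth $nr$, iterate (18), and let $n\to\infty$. This couples the two stationary processes, with the same $J$, so that their mean square difference tends to zero as $\beta,\beta'\to\beta_*$.

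If $P_\beta$ is endogenous, it follows that $\mathbb E\operatorname{Var}(h'\mid J)$ is small. Take two copies of the $\beta'$ process that are conditionally independent given $J$. Their pairs are independent at each depth, with the same law at every depth. Applying (18) with equal temperatures gives $x\le x/2$ for these copies. They therefore coincide, and $P_{\beta'}$ is endogenous.

Endogeny thus holds at all or none of the points in a neighborhood of $\beta_*$. Since $I$ is connected, it holds throughout $I$. The coupling also proves continuity in $L^2$, and uniqueness of the stationary process gives equivariance. ∎

## Appendix B. Proof of Lemma 6

**Moments and part (a).** Put $Z_k(i)=\sum_{j\text{ at distance }k}\chi(i,j)^2$. The ratios $s_i/s_j$ telescope, so along a path $\chi\le C\prod(|w|+C\tau)$.

Let $\widehat W_\ell$ be the supremum of this product over the input message, for a path of length $\ell$. It is submultiplicative over independent blocks. By (5), for small $\tau$ there is $\Lambda_0<1$ such that $d^\ell\,\mathbb E\widehat W_\ell^2\le C\Lambda_0^\ell$ and $\widehat W_\ell^2\le\Lambda_0^\ell$.

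Expand $\mathbb EZ_k^n$ over $n$-tuples of paths. Their union branches at no more than $n$ levels. Discard the factors at those levels. The remaining segments have independent couplings and side messages. A segment of length $\ell$ used by $n'$ paths contributes, after summation over its positions, at most

$$d^\ell\,\mathbb E\widehat W_\ell^{2n'}\le C\Lambda_0^{n'\ell}.$$

There are at most $C_n(k+1)^n$ branching patterns. Thus $\|Z_k\|_n\le C_n\Lambda_1^k$ for a fixed $\Lambda_1\in(\Lambda_0,1)$ and every $n$.

Call $i$ *$r$-good* if $Z_k(i)\le\Lambda_1^{k-r/4}$ for all $k\le r$. Markov's inequality proves (a).

**Forests and part (b).** Consider a rooted forest in the factor graph, and nonnegative functions $f,g$ on its variables. Put

$$F_\ell(k)=\sum_{j\text{ below }k\text{ at distance }\ell}\chi(k,j)f(j),$$

and define $G_\ell$ from $g$ in the same way. For fixed $\ell$ these sets of descendants are disjoint. Cauchy–Schwarz therefore gives

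$$\sum_{k\text{ good}}F_\ell(k)^2\le\Lambda_1^{\ell-r/4}\sum_jf(j)^2.$$

Split each path at its highest node. If this node is a variable $k$, the paths contribute at most $F_\ell(k)G_{r-\ell}(k)$. If it is a clause, they contribute at most $F_\ell(k)G_{r-1-\ell}(k')$ for two of its children $k,k'$. Summing shows that the paths contained in the forest define an operator of norm at most

$$C(r+1)\Lambda_1^{r/4}.\tag{19}$$

Applied to $\mathbb T$, this proves (b) with $\Lambda=\Lambda_1^{1/5}$.

**Small sets and part (d).** In the regular configuration model, the expected number of sets of $s\le\alpha N$ nodes spanning more than $(1+\eta)s$ edges is at most

$$\binom{N+LN/K}{s}2^{Ls}(Cs/N)^{(1+\eta)s}\le\big(C'(s/N)^\eta\big)^s.$$

For $\eta=C''/\log(1/\alpha)$ with $C''$ large, the sum over $s$ tends to zero. The probability of exceeding any fixed girth stays positive. Hence there are arbitrarily large regular factor graphs, of arbitrarily large girth, in which every set $S$ of at most $\alpha N$ nodes spans at most $(1+\eta)|S|$ edges.

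Evaluate a factor of bounded range on these graphs, with independent marks. The law of large numbers proves (d) for such factors, after adjusting the constant. Approximation proves it for all factors.

**Part (c).** First suppose that $\mathcal A$, the weights and the test functions have bounded range. Use the finite graphs just constructed. If $\kappa_0$ is small, the nodes within $2r$ edges of $\mathcal A$ have density at most $\sqrt\alpha/2$. Every subset $S$ of this neighborhood then spans at most $(1+1/(4r))|S|$ edges. Since the girth is large, every nonempty such $S$ satisfies

$$2r\,|E(S)|\le(2r+1)(|S|-1).$$

Nash-Williams' theorem [20] states that a multigraph is a union of $k$ edge-disjoint forests if every nonempty vertex set $S$ spans at most $k(|S|-1)$ edges. Apply it after replacing each edge of the neighborhood by $2r$ parallel copies. We obtain $2r+1$ forests, and each original edge is absent from exactly one of them. Every path with $2r$ edges is therefore contained in at least one forest.

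Sum (19) over the forests, divide by $N$, and pass to the limit. This gives

$$|\langle1_{\mathcal A}g,\chi_r(1_{\mathcal A}f)\rangle|\le C(r+1)^2\Lambda_1^{r/4}\|f\|\,\|g\|\le C\Lambda^r\|f\|\,\|g\|.$$

For general factors, approximate by factors of bounded range, doubling the threshold in the definition of a good variable. A good variable then remains good with probability tending to one, and the inequality passes to the limit. ∎

## References

1. L. Zdeborová and F. Krzakala, *Generalization of the cavity method for adiabatic evolution of Gibbs states*, Phys. Rev. B 81 (2010); arXiv:1003.2748.
2. F. Krzakala and L. Zdeborová, *Following Gibbs states adiabatically: the energy landscape of mean field glassy systems*, EPL 90 (2010); arXiv:0909.3820.
3. A. Barrat, S. Franz and G. Parisi, *Temperature evolution and bifurcations of metastable states in mean-field spin glasses, with and without quenched disorder*, J. Phys. A 30 (1997).
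4. Y. Sun, A. Crisanti, F. Krzakala, L. Leuzzi and L. Zdeborová, *Following states in temperature in the spherical s+p-spin glass model*, J. Stat. Mech. (2012).
5. A. Dembo and E. Subag, *Dynamics for spherical spin glasses: disorder dependent initial conditions*, J. Stat. Phys. 181 (2020).
6. A. Montanari and G. Semerjian, *Rigorous inequalities between length and time scales in glassy systems*, J. Stat. Phys. 125 (2006).
7. A. Galanis and X. Zhang, *Sampling colourings of G(n,d/n) down to non-reconstruction*, arXiv:2611.40185.
8. *Simulated annealing and non-reconstruction for general spin systems on random regular graphs*, arXiv:2612.35408.
9. *Sampling solutions of random k-SAT up to the reconstruction threshold*, arXiv:2612.35227.
10. R. Holley, *Free energy in a Markovian model of a lattice spin system*, Comm. Math. Phys. 23 (1971).
11. C. Shriver, *Free energy, Gibbs measures, and Glauber dynamics for nearest-neighbor interactions on trees*, arXiv:2011.00653.
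12. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, *Locally stationary distributions: a framework for analyzing slow-mixing Markov chains*, FOCS (2024).
13. Á. Backhausz, B. Szegedy and B. Virág, *Ramanujan graphings and correlation decay in local algorithms*, Random Structures Algorithms 47 (2015).
14. M. Rahman, *Factor of IID percolation on trees*, SIAM J. Discrete Math. 30 (2016).
15. M. Mézard and A. Montanari, *Reconstruction on trees and spin glass transition*, J. Stat. Phys. 124 (2006).
16. D. Aldous and A. Bandyopadhyay, *A survey of max-type recursive distributional equations*, Ann. Appl. Probab. 15 (2005).
17. R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press (2016), Chapter 8.
18. T. M. Liggett, *Interacting Particle Systems*, Springer (1985).
19. H. Hennion, *Sur un théorème spectral et son application aux noyaux lipchitziens*, Proc. Amer. Math. Soc. 118 (1993).
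20. C. St. J. A. Nash-Williams, *Decomposition of finite graphs into forests*, J. London Math. Soc. 39 (1964).
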